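# A converse to the S-lemma for linear classes of smooth functions in general position, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every pair of quadratic functions satisfies the minimax equality. We prove a converse. Let Φ be a linear space of smooth functions of $n\ge3$ variables, containing the constants, in which every pair satisfies this equality. Suppose that Φ provides coordinates at a point $p$ and contains a function $w$ with a well-posed nondegenerate minimum at $p$. Assume that the Hessians at $p$ of $w$ and of three further members of Φ critical at $p$ are in general position, or that $\dim\Phi\ge n(n+1)/2+3$. Then one change of variables and one positive factor turn all members of Φ into quadratic polynomials near $p$. The dimension bound is sharp. For analytic classes we obtain global versions. Applications concern Φ-conjugates of maxima and connectedness of level sets.

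**Keywords:** abstract convexity, joint convexlikeness, minimax theorems, S-lemma, Φ-conjugation, two-piece property

## 1. Introduction

Let $X$ be a smooth manifold without boundary, of dimension $n\ge3$. By a *linear class* we mean a linear space Φ of $C^\infty$ functions on $X$ which contains the constants. We ask for which linear classes the equality

$$\inf_{X}\max\{\varphi_1,\varphi_2\}=\max_{0\le\lambda\le1}\ \inf_{X}\ \big(\lambda\varphi_1+(1-\lambda)\varphi_2\big)\tag{1}$$

holds for all $\varphi_1,\varphi_2\in\Phi$. The maximum over $\lambda$ is always attained, by upper semicontinuity.

The question comes from abstract convexity, which studies suprema of functions from a class Φ (Rubinov, 2000). Bednarczuk and Syga (2014) based their minimax theorems and their formula for the Φ-conjugate of a maximum on the following notion.

**Definition 1** *A class Φ is* jointly convexlike *if, given $\varphi_1,\varphi_2\in\Phi$, $x_1,x_2\in X$ and $t\in[0,1]$, some $x_0\in X$ satisfies*
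$$\max_{i=1,2}\varphi_i(x_0)\le\max_{i=1,2}\big(t\varphi_i(x_1)+(1-t)\varphi_i(x_2)\big).$$

**Definition 2** *A linear class is a* minimax class *if (1) holds for all its pairs.*

Jointly convexlike linear classes are minimax classes. The basic nonconvex example consists of the polynomials of degree at most two (Dines, 1941; Flores-Bazán and Opazo, 2016). For them (1) is a form of the S-lemma, surveyed by Pólik and Terlaky (2007). Extensions to several constraints, such as those of Beck (2009) and Wang and Kılınç-Karzan (2022), also concern quadratic functions. For general functions, the known criteria are stated in terms of the convexity of image sets (see De Lara and Hiriart-Urruty, 2022). They do not identify the functions involved.

We show that, in general position, there is nothing to be found beyond quadratic functions.

**Definition 3** *A linear class is* quadratic near $p$ *if there are a chart at $p$ and a smooth function $\rho>0$ such that, in this chart, $\rho\varphi$ is a polynomial of degree at most two for every $\varphi\in\Phi$.*

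The closest earlier result known to us belongs to differential geometry. Kuiper (1962) considered immersions of compact $n$-manifolds which span $\mathbb R^N$ and whose height functions have connected lower level sets. He proved that $N-n\le n(n+1)/2$. In this maximal codimension the immersion is projectively equivalent to the Veronese embedding, by Kuiper for $n=2$ and by Little and Pohl (1971) in general; see the survey of Cecil (2026). Our theorem gives quadratic structure from codimension four on, under a genericity condition at one point. In the $n-1$ highest codimensions no genericity is needed. The same range occurs in the classification of secant defective complex projective manifolds by Han (2014).

Recovering a submanifold from its fundamental forms is an idea from projective differential geometry (Griffiths and Harris, 1979). The third-order equation of conics used below is classical (Wilczynski, 1906).

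Section 2 derives local consequences of (1). Section 3 makes "general position" precise. The main results are Theorems 1–3 in Section 4. Section 5 contains examples on the sharpness of the assumptions, and Section 6 gives applications.

## 2. Joint convexlikeness and wells

Both the algebraic and the topological hypotheses of minimax theory lead to Definition 2.

**Proposition 1** *A linear class is a minimax class if it is jointly convexlike, or if all the sets $\{\varphi\le\alpha\}$, $\varphi\in\Phi$, $\alpha\in\mathbb R$, are connected.*

**Proof** In the first case, apply Definition 1 to the functions $\varphi_i-t\varphi_i(x_1)-(1-t)\varphi_i(x_2)$. It follows that $(\varphi_1,\varphi_2)(X)+\mathbb R^2_+$ is convex, and separation gives (1), as in Fan (1953). The second case is the theorem of Ricceri (1993), in the form quoted as Theorem 6 by Bednarczuk and Syga (2014). □

**Definition 4** *A point $p$ is a* well *of Φ if the differentials $d\varphi(p)$, $\varphi\in\Phi$, span $T_p^*X$, and some $w\in\Phi$ satisfies $w(p)=0$, $D^2w(p)\succ0$, and $\inf_{X\setminus U}w>0$ for every neighbourhood $U$ of $p$.*

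On $\mathbb R^n$, let $\Phi_q$ be the set of functions $-a|x|^2+\langle l,x\rangle-c$ with $a\ge0$, as in Bednarczuk and Syga (2014). If a linear class contains $\Phi_q$, then every point $p$ is a well, with $w=|x-p|^2$.

**Lemma 1** *Let Φ be a minimax class. If $\varphi\in\Phi$ has a local minimum at a well, then this minimum is global. The set of wells is open.*

**Proof** For $w,\varphi\in\Phi$ and $\eta\in\mathbb R$ we have
$$w(q)<\eta,\quad \varphi\ge\varphi(q)\text{ on }\{w<\eta\}\quad\Longrightarrow\quad\varphi\ge\varphi(q)\text{ on }X.\tag{2}$$
Indeed, $\max\{\varphi-\varphi(q),w-\eta\}\ge0$. By (1), some convex combination of these two functions is nonnegative. Evaluation at $q$ shows that $w-\eta$ has weight zero. The first assertion follows by taking $w$ from Definition 4 and $\eta$ small.

Let $p$ be a well. Choose coordinates $x_1,\dots,x_n\in\Phi$ centred at $p$, a closed coordinate ball $B$ on which $D^2w\succ0$, and $\eta>0$ with $\{w<\eta\}\subset B$. For $q$ near $p$, let $a_q\in\Phi$ be the affine function of $x$ tangent to $w$ at $q$.

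The function $w/2-a_q$ is strongly convex on $B$. As $q\to p$, its minimizer on $B$ tends to $p$ and its minimum tends to zero. By (2), $w/2-a_q\ge-\eta/4$ on $X$ when $q$ is close to $p$. Thus $w-a_q\ge\eta/4$ outside $B$. On $B$ the function $w-a_q$ is strongly convex, with minimum zero at $q$. Hence $q$ is a well. □

Let $\mathbb S^n$ be the space of real symmetric matrices, and write $A(u,v)=u^TAv$. In a chart at $q$, put
$$\Phi(q)=\{\varphi\in\Phi:\varphi(q)=0,\ d\varphi(q)=0\},\qquad L_q=\{D^2\varphi(q):\varphi\in\Phi(q)\}\subset\mathbb S^n.$$
We call $L_q$ the *Hessian space* at $q$. A change of chart transforms it by a congruence. The next lemma adapts Kuiper's argument.

**Lemma 2** *Let $q$ be a well of a minimax class. A function $\varphi\in\Phi(q)$ is nonnegative if and only if $D^2\varphi(q)\succeq0$. The map $\Phi(q)\to L_q$ is an isomorphism, and $\dim\Phi=n+1+\dim L_q$.*

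**Proof** If $D^2\varphi(q)\succeq0$, then $\varphi+\varepsilon w$ has a local minimum at $q$ for every $\varepsilon>0$. Lemma 1 gives $\varphi\ge0$. The converse is clear. If the Hessian vanishes, then both $\varphi$ and $-\varphi$ are nonnegative. □

In particular, $\Phi(q)$ and $L_q$ depend smoothly on the well $q$.

**Lemma 3** *Let $q$ be a well of a minimax class. Suppose that $\varphi\in\Phi(q)$ has a positive semidefinite Hessian at $q$ with kernel $\mathbb Rv$, $v\neq0$. Then, near $q$, the zero set of $\varphi$ is a smooth curve tangent to $v$.*

**Proof** Choose coordinates $(t,y)$ from Φ, centred at $q$, with $v=\partial_t$. Take a box $|t|\le\tau$, $|y|\le\varrho$, consisting of wells, on which $\varphi_{yy}\succ0$ and each $\varphi(t,\cdot)$ has an interior minimizer $y(t)$. The function $y(t)$ is smooth and $y'(0)=0$. Put $r(t)=\varphi(t,y(t))$. Then $r\ge0$, $r(t)=o(t^2)$, and $\varphi>0$ in the box off the curve $y=y(t)$. We must show that $r=0$.

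Suppose that $r(t_1)>0$, where we may assume $t_1>0$. Let $P=[0,t_1]\times\{|y|\le\varrho\}$. On $\partial P$ the function $\varphi$ vanishes only at $q$, and $\varphi(0,y)\ge c|y|^2$ with $c>0$. Thus, for a fixed small $\varepsilon>0$, all the functions
$$\psi_\delta=\varphi-\varepsilon w+\delta t\in\Phi,\qquad\delta\ge0,$$
are nonnegative on $\partial P$.

We have $\psi_0(t,y(t))<0$ for small $t\ne0$. Fix such a point $x_-$ with $t<0$. The function $m(\delta)=\min_P\psi_\delta$ is continuous, negative at $0$, and zero for large $\delta$. Choose $\delta$ with $\psi_0(x_-)<m(\delta)<0$. Then $\psi_\delta$ has a local minimum in the interior of $P$, while
$$\psi_\delta(x_-)\le\psi_0(x_-)<m(\delta).$$
This contradicts Lemma 1. □

## 3. Hessians in general position

For a subspace $L\subset\mathbb S^n$ of dimension $\ell$, let
$$W(L)=\{([A],[v])\in\mathbb P(L_{\mathbb C})\times\mathbb P(\mathbb C^n):Av=0\}$$
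be the scheme defined by these $n$ bilinear equations. Each of its irreducible components has dimension at least $\ell-2$.

**Definition 5** *The space $L$ is* nondegenerate *if it contains a positive definite matrix, $\ell\ge4$, and $W(L)$ is reduced and irreducible of dimension $\ell-2$.*

This property is invariant under congruence.

**Proposition 2**

(i) *For all $(A_1,A_2,A_3)$ outside a proper algebraic subset of $(\mathbb S^n)^3$, the space $\operatorname{span}\{I,A_1,A_2,A_3\}$ is nondegenerate.*

(ii) *Every subspace of codimension $k\le n-2$ which contains a positive definite matrix is nondegenerate.*

**Proof** (i) The variety $W(\mathbb S^n)$ is a projective bundle over $\mathbb P(\mathbb C^n)$, hence smooth and irreducible. It maps onto the determinant hypersurface. By Bertini's theorems (Jouanolou, 1983), the preimage of a general three-dimensional projective subspace is a smooth irreducible surface. Thus the quadruples of complex symmetric matrices with this property contain a nonempty Zariski open set invariant under congruence. That set contains a quadruple whose first member is $I$. Since real triples are Zariski dense among complex ones, (i) follows.

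(ii) Here $\ell\ge n(n-1)/2+2$, so $\ell\ge5$ and $\ell>n$. Let $L^\perp$ be the complement of $L$ for the trace form. For $v\in\mathbb C^n\setminus\{0\}$, put
$$t(v)=n-\dim L_{\mathbb C}v=\dim\{u:uv^T+vu^T\in L^\perp_{\mathbb C}\}.$$
The map $([v],[u])\mapsto[uv^T+vu^T]$ is at most two-to-one. Hence the set of $[v]$ with $t(v)=t\ge1$ has dimension at most $k-t$. The part of $W(L)$ above it has dimension at most
$$(k-t)+(\ell-n+t-1)\le\ell-3.$$
Above the open set $t(v)=0$, the scheme $W(L)$ is a smooth projective bundle. So $W(L)$ is irreducible of dimension $\ell-2$ and generically reduced. As a local complete intersection, it is reduced. □

For $L$ containing a positive definite matrix, put
$$\mathcal I(L)=\{(A,v):A\in L,\ A\succeq0,\ \ker A=\mathbb Rv\ne\{0\}\}.$$
Quadratic and cubic maps below are homogeneous.

**Definition 6** *Such a space $L$ is* rigid *if the following hold.*

(R1) *Every polynomial $F(A,v)$, linear in $A\in L$ and cubic in $v$, which vanishes on $\mathcal I(L)$, equals $A(v,\Gamma(v))$ for a unique quadratic map $\Gamma:\mathbb R^n\to\mathbb R^n$.*

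(R2) *Every cubic map $B:\mathbb R^n\to\mathbb R^n$ with $B(v)\in\mathbb Rv$ for all $(A,v)\in\mathcal I(L)$ equals $b(v)v$ for a quadratic form $b$.*

**Lemma 4** *Rigid spaces form an open subset of the Grassmannian.*

**Proof** Let $L_j\to L$ and $(A,v)\in\mathcal I(L)$. Choose $A_j,E_j\in L_j$ with $A_j\to A$ and $E_j\to E\succ0$. The least eigenvalue $\mu_j$ of $A_j$ relative to $E_j$ tends to zero and is eventually simple. Thus $(A,v)$ is a limit of pairs $(A_j-\mu_jE_j,v_j)\in\mathcal I(L_j)$.

Consequently, the dimensions of the spaces of polynomials $F$ and maps $B$ satisfying the hypotheses of (R1) and (R2) are upper semicontinuous in $L$. These spaces always contain all $A(v,\Gamma(v))$ and all $b(v)v$, respectively. Injectivity of $\Gamma\mapsto A(v,\Gamma(v))$ is an open condition. Comparing dimensions proves the lemma. □

**Proposition 3** *A space which contains a nondegenerate subspace is rigid.*

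**Proof** *Step 1.* Suppose first that $L$ itself is nondegenerate, and write $W=W(L)$. The projectivized boundary of the positive semidefinite cone in $L$ has real dimension $\ell-2$. The matrices of corank at least two form a subset of $\mathbb P(L_{\mathbb C})$ of dimension at most $\ell-3$, because the fibres of $W$ above them have positive dimension. Thus $\mathcal I(L)$ defines a semialgebraic set of real points of $W$ of dimension $\ell-2$. It is therefore Zariski dense in $W$.

Since $W$ has the expected dimension, its ideal sheaf $\mathcal J$ has the Koszul resolution
$$0\to\mathcal K_n\to\cdots\to\mathcal K_1\to\mathcal J\to0,\qquad\mathcal K_j=\mathcal O(-j,-j)^{\oplus\binom nj}.$$
On $\mathbb P^{m-1}$ the sheaves $\mathcal O(-1),\dots,\mathcal O(1-m)$ have no cohomology (Hartshorne, 1977, Theorem III.5.1). By the Künneth formula, $\mathcal O(a,b)$ has no cohomology if $-\ell<a<0$ or $-n<b<0$.

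This applies to $\mathcal K_j(1,3)$ for every $j\ge2$: use the first factor for $j=2,3$ and the second for $j\ge4$. Hence
$$H^0(\mathcal K_1(1,3))\longrightarrow H^0(\mathcal J(1,3))\quad\text{is bijective.}\tag{3}$$
This is the map $\Gamma\mapsto A(v,\Gamma(v))$. Since $W$ is reduced, (R1) follows; $\Gamma$ is real by uniqueness. Note that (3) requires only $\ell\ge3$ and $\dim W=\ell-2$.

As $\ell\ge4$, the sheaves $\mathcal K_j(0,2)$ and $\mathcal K_j(0,3)$ have no cohomology for any $j\ge1$. So restriction identifies forms in $v$ of degree $s$ with $H^0(\mathcal O_W(0,s))$, for $s=2,3$.

Let $B$ be as in (R2). Then $B_iv_j=B_jv_i$ on $W$, so the quotients $B_i/v_i$ define a section of $\mathcal O_W(0,2)$. It comes from a quadratic form $b$. The cubic forms $B_i-bv_i$ vanish on $W$, hence identically. This proves (R2).

*Step 2.* Now let $L$ contain a nondegenerate space $L'$. Property (R2) and the uniqueness in (R1) pass from $L'$ to $L$. Let $F$ be as in (R1). After subtracting some $A(v,\Gamma(v))$, we may assume that $F(A,\cdot)=0$ for $A\in L'$.

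Write $L'=H\oplus\mathbb RA_0$. The boundary of the positive semidefinite cone spans $L'$, so $W(H)$ is a proper hyperplane section of $W(L')$. Thus (3) holds for $H$.

Given $A_1\in L$, the space $H\oplus\mathbb R(A_0+\varepsilon A_1)$ is rigid for small $\varepsilon\neq0$, by Lemma 4. On this space $F=A(v,\Gamma_\varepsilon(v))$. Since $F$ vanishes on $H$, (3) gives $\Gamma_\varepsilon=0$. Hence $F(A_1,\cdot)=0$, and $F=0$. □

## 4. Main results

We write points of $\mathbb R^{n+1}$ as $(z_0,z)$ and put $o=[1:0]\in\mathbb{RP}^n$.

**Theorem 1** *Let Φ be a minimax class with a well $p$ such that $L_p$ contains a nondegenerate subspace. Then Φ is quadratic near $p$.*

*More precisely, there are a linear map $\varphi\mapsto S_\varphi$ into the quadratic forms on $\mathbb R^{n+1}$, and a diffeomorphism $\chi$ from a neighbourhood of $o$ onto a neighbourhood of $p=\chi(o)$, such that $S_1>0$ near $o$ and*
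$$\varphi\circ\chi=S_\varphi/S_1\quad\text{for all }\varphi\in\Phi.\tag{4}$$
*For $\varphi\in\Phi(p)$ one has $S_\varphi(z_0,z)=\frac12D^2\varphi(p)(z,z)$.*

**Proof** By Lemmas 1 and 4 and Proposition 3, there is a coordinate neighbourhood $U$ of $p$ consisting of wells with rigid Hessian spaces. We work in $U$ and proceed in four steps.

*Step 1. Construction of a connection.* Fix $q\in U$. For $A\in L_q$, let $\varphi_A\in\Phi(q)$ be the function with Hessian $A$. If $(A,v)\in\mathcal I(L_q)$, then $\varphi_A\ge0$ and $A(v,v)=0$. Therefore $D^3\varphi_A(q)(v,v,v)=0$. By (R1),
$$D^3\varphi_A(q)(v,v,v)=3A(v,\Gamma_q(v))\qquad(A\in L_q,\ v\in\mathbb R^n)$$
for a unique quadratic map $\Gamma_q$. It is smooth in $q$, as the solution of an injective linear system with smooth data.

Let $\nabla$ be the torsion-free connection whose geodesics satisfy $\gamma''=-\Gamma_\gamma(\gamma')$. If $\gamma(0)=q$ and $\gamma'(0)=v$, then
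$$(\varphi_A\circ\gamma)'''(0)=D^3\varphi_A(q)(v,v,v)+3A(v,\gamma''(0))=0.\tag{5}$$
Thus, for $\varphi\in\Phi$, the number $(\varphi\circ\gamma)'''(0)$ depends on $\varphi$ only through $\varphi(q)$ and $d\varphi(q)$. It is cubic in $v$. Consequently, along every geodesic,
$$(\varphi\circ\gamma)'''=d\varphi(B(\gamma'))+c(\gamma')\,\varphi(\gamma)\qquad(\varphi\in\Phi),\tag{6}$$
where $B$ and $c$ are smooth fields of cubic maps and cubic forms, independent of $\varphi$.

*Step 2. Reduction to an ordinary differential equation.* Let $(A,v)\in\mathcal I(L_q)$ and $\varphi=\varphi_A$. By Lemma 3, $\varphi$ vanishes on a regular curve $\sigma$ tangent to $v$ at $q$. Since $\varphi\ge0$, we also have $d\varphi=0$ on $\sigma$.

Consider a point of $\sigma$ near $q$, and use normal coordinates of $\nabla$ centred there. At this point the kernel of $D^2\varphi$ is $\mathbb R\sigma'$, and $D^3\varphi=0$ by (5). Differentiating $d\varphi(\sigma)=0$ twice gives $D^2\varphi\cdot\sigma''=0$. So the covariant acceleration of $\sigma$ is tangent to $\sigma$. After reparametrization, $\sigma$ is the geodesic $\gamma$ with $\gamma'(0)=v$.

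Take a variation of $\gamma$ through geodesics, with Jacobi field $J$, and differentiate (6) in the variation parameter. Because $\varphi$ and $d\varphi$ vanish along $\gamma$, at $q$ we obtain
$$0=A(J(0),B(v)).$$
The vector $J(0)$ is arbitrary, so $B(v)\in\mathbb Rv$. By (R2), $B(v)=b(v)v$ for all $v$, with a smooth field $b$ of quadratic forms.

Hence, along **every** geodesic, all the functions $u=\varphi\circ\gamma$, $\varphi\in\Phi$, satisfy the same equation
$$u'''=bu'+cu,\tag{7}$$
where $b$ and $c$ now stand for $b(\gamma'(t))$ and $c(\gamma'(t))$.

*Step 3. We show that $2c=b'$.* Let $\gamma$ be any nonconstant geodesic, with $\gamma(0)=q$ and $\gamma'(0)=v$. By (7), a function $\varphi\in\Phi$ vanishes on $\gamma$ as soon as $\varphi\circ\gamma$ and its first two derivatives vanish at $0$.

For such $\varphi$, write $\eta=d\varphi$ along $\gamma$ as a row vector in a parallel frame. Both $\eta$ and $\eta'$ annihilate $\gamma'$. Jacobi fields satisfy $J''=-KJ$, where $K\xi=R(\xi,\gamma')\gamma'$ and $R$ is the curvature of $\nabla$.

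Differentiate (7) in a geodesic variation. Since $\varphi\circ\gamma=0$, the function $\eta J$ is again a solution of (7). That is,
$$(\eta'''-3\eta'K-\eta K')J+(3\eta''-\eta K)J'=(b\eta'+c\eta)J+b\eta J'.$$
At any given time, $J$ and $J'$ can be prescribed freely. Therefore
$$3\eta''=\eta(K+bI),\qquad\eta'''=\eta'(3K+bI)+\eta(K'+cI).$$
Differentiate the first identity and compare it with the second. With $M=4K+bI$ we get
$$4\eta'M+\eta M'+3(2c-b')\eta=0.\tag{8}$$

Take first $\varphi=\varphi_A$, where $A\in L_q$ and $A(v,v)=0$. Then $\eta(0)=0$ and $\eta'(0)=A(v,\cdot)$. Fix a vector $\xi$, and put
$$m(v)=M(0)\xi=4R(\xi,v)v+b(v)\xi.$$
This is a quadratic map of $v$. By (8), $A(v,m(v))=0$ whenever $A(v,v)=0$. Thus, for $v\ne0$, there is a number $\mu(v)$ with
$$A(v,m(v))=\mu(v)A(v,v)\quad\text{for all }A\in L_q.$$
Choose linearly independent $A_0,A_1\in L_q$ with $A_0\succ0$. Then
$$A_0(v,m(v))\,A_1(v,v)=A_1(v,m(v))\,A_0(v,v).$$
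The polynomial $A_0(v,v)$ is irreducible and does not divide $A_1(v,v)$. It therefore divides $A_0(v,m(v))$, so $\mu$ is a linear form. The uniqueness in (R1) now gives $m(v)=\mu(v)v$.

Thus, along every geodesic, $M$ takes values in $\mathbb R\gamma'$. So does $M'$, because $\gamma'$ is parallel. Equation (8) reduces to $(2c-b')\eta=0$.

Finally, choose $\varphi\in\Phi$ with $\varphi(q)=0$, $d\varphi(q)\ne0$ and $d\varphi(q)v=0$. Add a multiple of $\varphi_{A_0}$ to make $(\varphi\circ\gamma)''(0)=0$. For this function $\eta(0)\ne0$, and so $2c=b'$.

*Step 4. Integration.* Equation (7) now reads $u'''=bu'+\frac12b'u$. Its solution space is spanned by the products of solutions of $y''=\frac14by$.

For small $v\in T_pX$, consider the geodesic $\exp_p(tv)$. Let $y_0(t,v)$ and $y_1(t,v)$ be the solutions of the second-order equation with initial data $(1,0)$ and $(0,1)$. They are smooth in $(t,v)$. Define
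$$S_\varphi(z_0,z)=\varphi(p)\Big(z_0^2-\tfrac14b_p(z)\Big)+z_0\,d\varphi(p)z+\tfrac12\nabla^2\varphi(p)(z,z).$$
Comparing initial data in (7) gives
$$\varphi(\exp_p tv)=S_\varphi\big(y_0(t,v),\,y_1(t,v)v\big).$$
Since $y_0(1,0)=y_1(1,0)=1$, the map
$$\exp_pv\mapsto[y_0(1,v):y_1(1,v)v]$$
is a local diffeomorphism taking $p$ to $o$. Let $\chi$ be its inverse. Dividing the identity for $\varphi$ by the identity for the constant $1$ gives (4). □

Combining Theorem 1 with Lemma 2 and Proposition 2(ii) removes the genericity assumption for large classes.

**Corollary 1** *A minimax class of dimension at least $n(n+1)/2+3$ is quadratic near each of its wells.*

For analytic classes the representation is global.

**Theorem 2** *In Theorem 1, suppose that $X$ is connected and real analytic and that Φ consists of analytic functions. Suppose also that Φ separates points and tangent vectors, and contains a function with compact lower level sets. Let Ω be the component of $\{S_1>0\}\subset\mathbb{RP}^n$ containing $o$. Then $\chi$ extends to a proper analytic surjection $\Omega\to X$ satisfying (4), and $\chi^{-1}(p)=\{o\}$.*

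**Proof** The evaluation map $e:X\to\Phi^*$ is a proper injective analytic immersion. So $e(X)$ is a closed analytic submanifold. Define $\nu:\Omega\to\Phi^*$ by $\nu(\zeta)(\varphi)=(S_\varphi/S_1)(\zeta)$. The set $\nu^{-1}(e(X))$ is a closed analytic subset of Ω with nonempty interior, hence equals Ω. Put $\chi=e^{-1}\circ\nu$.

Let $w$ be as in Definition 4. The form $S_w$ is positive semidefinite and vanishes only at $o$. Thus $\chi^{-1}(p)=\{o\}$, and $S_{w+\varepsilon}$ is positive definite for small $\varepsilon>0$. It follows that $(w+\varepsilon)\circ\chi\to\infty$ at $\partial\Omega$, so $\chi$ is proper. The regular value $p$ has one preimage. Therefore $\chi$ has degree one modulo two and is surjective. □

For classes containing $\Phi_q$, neither a change of variables nor a factor is needed. In this case $L_p$ is the space of all Hessians $D^2\varphi(p)$, $\varphi\in\Phi$.

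**Theorem 3** *Let $\Phi\supset\Phi_q$ be a minimax class on $\mathbb R^n$. Assume one of the following:*

(a) *Φ consists of analytic functions, and $L_p$ contains a nondegenerate subspace for some $p$;*

(b) *$L_p$ contains a nondegenerate subspace for every $p$;*

(c) *$\dim\Phi\ge n(n+1)/2+3$.*

*Then every member of Φ is a polynomial of degree at most two.*

**Proof** By Lemma 2 and Proposition 2(ii), (c) implies (b). Under (b), apply (4) to the coordinate functions. It shows that each local map $\chi$ is analytic, and hence so is every $\varphi\in\Phi$. We may therefore assume (a) and use Theorem 2.

From (4) we obtain the polynomial identity
$$S_1S_{|x|^2}=\sum_iS_{x_i}^2.\tag{9}$$
Each $S_{x_i}$ thus vanishes on the zero cone of $S_1$. If $S_1$ were indefinite, each $S_{x_i}$ would be a multiple of it, and $\chi$ would be constant. So $S_1$ is positive semidefinite. If $N$ is its kernel, then $\Omega=\mathbb{RP}^n\setminus\mathbb P(N)$.

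Let $(A,v)\in\mathcal I(L_p)$. The zero set of $S_{\varphi_A}$ is the projective line Λ through $o$ and $[0:v]$. We claim that Λ meets $\mathbb P(N)$.

Suppose not. Then $\chi|_\Lambda$ is a loop in $\mathbb R^n$, and $\chi^{-1}(\chi(\Lambda))=\Lambda$ by (4). Take a projective hyperplane $H$ with $H\cap\Lambda=\{o\}$. The proper map $\chi|_{H\cap\Omega}$ meets the loop exactly once, at $p$, and transversally. Their intersection number modulo two is one. This is impossible, since the loop contracts in $\mathbb R^n$.

Since $o\notin\mathbb P(N)$, the claim shows that all these vectors $v$ belong to the projection of $N$ onto the $z$-coordinates. They span $\mathbb R^n$: if a linear form $\xi\ne0$ vanished on them, then $B(v)=\xi(v)^3a$, with $a\neq0$, would contradict (R2).

Hence $\dim N=n$, and $S_1=l_0^2$ for a linear form $l_0$. By (9), $S_{x_i}=l_0l_i$ with linear forms $l_i$, so $x_i\circ\chi=l_i/l_0$. The forms $l_0,\dots,l_n$ are independent, because $\chi$ is a local diffeomorphism at $o$. Thus $S_\varphi/l_0^2$ is a polynomial of degree at most two in $x$. □

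## 5. Examples

**Example 1** The class $\Psi=\operatorname{span}\{1,t,\cosh t\}$ is jointly convexlike on $\mathbb R$. Indeed, up to constants, a pair from Ψ has the form $T(t,\cosh t)$ with a linear map $T$. If $T$ is singular, the image is an interval. Otherwise the cone $C=T^{-1}\mathbb R^2_+$ contains a nonvertical vector. Every nonvertical ray starting in the epigraph of $\cosh$ meets its graph. Hence the graph plus $C$ equals the epigraph plus $C$, which is convex.

Sums of jointly convexlike linear classes in separate variables are jointly convexlike, since Minkowski sums preserve convexity. This gives two families.

(i) Add Ψ to the polynomials of degree at most two in $y\in\mathbb R^{n-1}$. The resulting class has a well at the origin and dimension $n(n+1)/2+2$.

(ii) Let $L$ contain a positive definite matrix, with $\dim L\le2$. After a congruence, $L$ consists of diagonal matrices. The affine functions and the functions $\sum a_i\cosh x_i$, $\operatorname{diag}(a)\in L$, span a jointly convexlike class. It has a well at the origin, with Hessian space $L$.

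None of these classes is quadratic near any point. Each contains $n+1$ functions algebraically independent on every open set, whereas $n+1$ rational functions of $n$ variables are dependent. Thus the bound in Corollary 1 is sharp, and Theorem 1 has no analogue for any Hessian space of dimension at most two.

**Example 2** Let $0\ne D\in\mathbb S^{n-1}$ have trace zero. Put
$$G(t)=\frac{t^2}{n-1}I+\varepsilon(\cos t)D,$$
with $\varepsilon>0$ so small that $G''\succeq0$. Let Φ be spanned by the affine functions of $(y,t)$ and the functions
$$y^TAy+\operatorname{tr}(AG(t)),\qquad A\in\mathbb S^{n-1}.$$
This analytic class contains $\Phi_q$, has dimension $n(n+1)/2+1$, and has nonpolynomial members.

It is a minimax class. Suppose that $\max\{\varphi_1,\varphi_2\}\ge\alpha$, and write $\psi_\lambda=\lambda\varphi_1+(1-\lambda)\varphi_2$. For each fixed $t$, the quadratic case of (1) gives $\lambda$ with $\psi_\lambda(\cdot,t)\ge\alpha$. This $\lambda$ lies in the compact interval $\Delta\subset[0,1]$ on which the matrix $A$ of $\psi_\lambda$ is positive semidefinite. Hence $\max_{\lambda\in\Delta}\psi_\lambda\ge\alpha$. The functions $\psi_\lambda$, $\lambda\in\Delta$, are convex. By the classical minimax theorem, one of them is at least $\alpha$ everywhere.

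So nondegeneracy cannot be omitted from Theorem 3, and the bound in (c) could be lowered by at most one.

## 6. Φ-conjugates of maxima and connected level sets

The Φ-conjugate of $f$ is $f^*(\varphi)=\sup_X(\varphi-f)$. The calculus of Bednarczuk and Syga (2014) rests on the formula
$$(\max\{f,g\})^*(\varphi)=\min_{0\le\lambda\le1}(\lambda f+(1-\lambda)g)^*(\varphi).\tag{10}$$
Requiring it merely for $f,g\in\Phi$ already restricts Φ to quadratic functions.

**Theorem 4** *Let $\Phi\supset\Phi_q$ be a linear class on $\mathbb R^n$ satisfying (a), (b) or (c) of Theorem 3. The following are equivalent:*

(i) *Φ is jointly convexlike;*

(ii) *Φ is a minimax class;*

(iii) *(10) holds for all $f,g,\varphi\in\Phi$;*

(iv) *Φ consists of polynomials of degree at most two.*

**Proof** Formula (10) is (1) for the pair $f-\varphi$, $g-\varphi$, so (ii) and (iii) are equivalent. Proposition 1 and Theorem 3 give (i)⇒(ii)⇒(iv). For any two quadratic polynomials, $(\varphi_1,\varphi_2)(\mathbb R^n)+\mathbb R^2_+$ is convex (Flores-Bazán and Opazo, 2016). This gives (iv)⇒(i). □

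Bednarczuk and Syga close their paper by asking whether their algebraic hypotheses entail the connectedness required by Ricceri's theorem. The next result answers the corresponding question for the members of a compact analytic class in general position.

**Theorem 5** *Let Φ be a linear class of analytic functions on a compact connected analytic manifold, separating points and tangent vectors. Suppose that its Hessian space at some well contains a nondegenerate subspace. The following are equivalent:*

(i) *Φ is jointly convexlike;*

(ii) *all the sets $\{\varphi\le\alpha\}$, $\varphi\in\Phi$, are connected;*

(iii) *Φ is a minimax class;*

(iv) *(4) holds for an analytic surjection $\chi:\mathbb{RP}^n\to X$ and quadratic forms $S_\varphi$ with $S_1$ positive definite.*

**Proof** By Proposition 1, each of (i) and (ii) implies (iii). Under (iii), the set Ω of Theorem 2 is compact, because $\chi$ is proper. Thus $\Omega=\mathbb{RP}^n$, which gives (iv).

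Assume (iv). Two quadratic forms map the unit sphere of a Euclidean space of dimension at least three onto a convex set (Brickman, 1961). This gives (i). The set $\{S_\varphi-\alpha S_1\le0\}\subset\mathbb{RP}^n$ is empty or deformation retracts onto a projective subspace. Its image under $\chi$ is $\{\varphi\le\alpha\}$, which gives (ii). □

An immersion has the *two-piece property* if the preimage of every closed half-space is connected. We obtain the following extension of the rigidity found by Kuiper, Little and Pohl.

**Corollary 2** *Let $f:X\to\mathbb R^N$ be a smooth immersion of a compact connected manifold with the two-piece property. Suppose that its second fundamental forms at $p$ span a space containing a nondegenerate subspace. Then, near $p$, $f$ is a reparametrized projection of the Veronese embedding of $\mathbb{RP}^n$. If $f$ is an analytic embedding, its whole image is such a projection.*

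*If $f(X)$ lies in no hyperplane and $N\ge n(n+1)/2+2$, the assumption holds at every nondegenerate minimum of a height function.*

**Proof** The affine functions of $f$ form a minimax class, by Proposition 1. Their Hessian space at $p$ is the space of second fundamental forms. A positive definite member gives a height function with a strict local minimum at $p$. The corresponding lower level set is connected, so it equals $\{p\}$. By compactness, $p$ is a well. Now apply Theorems 1 and 2, and for the last assertion Lemma 2 and Proposition 2(ii). □

## 7. Final remarks

A generic Hessian space of dimension at least four forces a minimax class to be quadratic near a well. No Hessian space of dimension at most two does so. Dimension three is not settled here. In that case (3) still holds generically, but the kernel directions satisfy cubic equations, and (R2) fails.

For smooth classes in general position at only one point, our conclusion is local. We do not know whether analyticity can be dropped from Theorem 3(a). Finally, all our results concern linear spaces of functions. For cones there is no such restriction, as the cone of all smooth convex functions shows.
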